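\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\GMin}{GMin}
\DeclareMathOperator{\BM}{BM}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\NI}{NI}
\DeclareMathOperator{\Sm}{Sm}
\DeclareMathOperator{\Lex}{Lex}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\begin{document}
\begin{center}
\vspace*{1.3cm}

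\textbf{LEAST NOTIONS OF PROPER EFFICIENCY}

\bigskip
Research Report\\
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:}
A notion of proper efficiency discards some efficient points, but should retain enough of them for an existence theorem or a density theorem. We determine which points have to be retained. Every notion defined by a family of sets that contain the domination set is admitted.
Let $\R^\ell$, $\ell\ge2$, be ordered by a closed convex pointed cone with nonempty interior. Among the notions given by directed families, that of Nehse and Iwanow is the least one which is dense in the efficient point set of every cone-closed set. Among the notions that are invariant under the automorphisms of the cone, a least one with this density property exists if and only if the cone is homogeneous. It then consists of the minimizers of smooth convex strictly monotone functionals.
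For the Pareto order, a notion that is independent of the units of the criteria yields a point in every nonempty compact set if and only if it contains, on compact sets, one of finitely many lexicographic notions. These correspond to the ordered partitions of the criteria. Consequently, on compact sets, Geoffrion's notion is the least one with this existence property that is directed and independent of the units and the numbering of the criteria. In a separable Banach space with a nonzero closed convex pointed cone, a least directed notion with the density property for compact sets exists if and only if the dimension is finite.}

\bigskip

\noindent{\small\textbf{Keywords:} Vector optimization; proper efficiency; density theorems; scalarization; homogeneous cones; choice functions}

\bigskip

\noindent{\small\textbf{Mathematics Subject Classification (2020):} 90C29, 46N10, 52A20, 91B14}

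\section{Introduction}

Let $Y$ be a real separable Banach space and $D\neq\{0\}$ a closed convex pointed cone in $Y$. A vector optimization problem with feasible point set $F\subseteq Y$ and domination set $D$ asks for the efficient point set
\[
\Min(F):=\Min(F,D),\quad\text{where}\quad \Min(F,H):=\{y\in F\mid F\cap(y-H)\subseteq\{y\}\}.
\]
Many subsets of $\Min(F)$ have been proposed under the name of proper efficiency, among others by Geoffrion \cite{Geo68}, by Bitran and Magnanti \cite{BM79}, by Henig \cite{Hen82}, and by Nehse and Iwanow (see \cite{Wei17}). Such a proposal is usually justified by showing that properly efficient points exist and are dense in $\Min(F)$. Results of this kind begin with Arrow, Barankin and Blackwell \cite{ABB53}; see \cite{Har78}, \cite{Hen82}, \cite{BZ93}, \cite{GM24}. The inclusions between the known notions are studied in \cite{GMZ94}.

Weidner \cite{Wei17}, following \cite{GW90}, works with a scheme that covers these notions. For a nonempty family $Z$ of sets $H\supseteq D\setminus\{0\}$, the $Z$--properly efficient points of $F$ are the elements of
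\[
P_Z(F):=\bigcup_{H\in Z}\Min(F,H).
\]
She describes the families that belong to Henig, to Nehse and Iwanow and to Geoffrion, and the corresponding scalarizing functionals. The scheme makes it possible to reverse the usual question. \emph{For which families $Z$ does an existence theorem or a density theorem hold, and is there a least such notion?} A least notion gives a theorem that cannot be improved within the class considered, and it shows that the definition in question is not a matter of convention. To our knowledge, this problem has not been treated before.

Section \ref{s-pre} contains the definitions. In Section \ref{s-dense}, we study density in $\R^\ell$, $\ell\ge2$, for cones with nonempty interior. The least notions turn out to be the following ones. The parentheses give the type of the strictly monotone functionals that describe them.

\medskip
\begin{center}
\begin{tabular}{l|l|l}
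density is required if & further condition & least notion\\ \hline
$F+D$ is closed, convex & none & Bitran--Magnanti (linear)\\
$F+D$ is closed, convex & $Z$ directed & Henig (sublinear)\\
$F+D$ is closed & $Z$ directed & Nehse--Iwanow (convex)\\
$F+D$ is closed & $\Aut(D)$--invariance & smooth notion (convex, $C^2$)
\end{tabular}
\end{center}
\medskip

\noindent The first three rows have short proofs. The last row holds if $D$ is homogeneous, and for every other cone there is no least notion (Theorem \ref{t-hom}). For the Pareto order, the smooth notion selects the maximizers of Nash products, and a single test problem decides whether a scale invariant notion has the density property.

Section \ref{s-ex} deals with the weaker requirement that every nonempty compact set has a properly efficient point. For the Pareto order and scale invariant notions, Theorem \ref{t-class} solves this problem completely: there are finitely many minimal notions, one for each ordered partition of the criteria, and every solution contains one of them on compact sets. Two axiomatic characterizations of Geoffrion's notion on compact sets follow (Theorem \ref{t-geo}). In Section \ref{s-inf}, we show that infinite-dimensional spaces admit no least directed notion with the density property for compact sets.

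\section{Preliminaries}\label{s-pre}

We write $|\cdot|$ for the norm, which is Euclidean in $\R^\ell$, and $B$ and $S$ for the closed unit ball and the unit sphere. $D^*$ denotes the dual cone, and $D^\#$ the set of those $w\in D^*$ which are positive on $D\setminus\{0\}$. Since $Y$ is separable, $D^\#$ is nonempty and hence dense in $D^*$. Thus
\begin{equation}\label{e-sep}
\text{for each }z\notin -D\text{ there is some }w\in D^\#\text{ with }\ip wz>0.
\end{equation}
$\Aut(D)$ is the group of linear isomorphisms $T$ of $Y$ with $TD=D$. It contains the dilations $y\mapsto ty$, $t>0$. A set $F$ is called $D$--closed or $D$--convex iff $F+D$ is closed or convex, respectively. Compact sets are $D$--closed, and $\Min(F+D)=\Min(F)$ for every $F$. A functional $\varphi$ is strictly $D$--monotone iff $\varphi(y-d)<\varphi(y)$ for all $y\in\dom\varphi$ and $d\in D\setminus\{0\}$.

\begin{definition}
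A notion (of proper efficiency) is a map $P$ that assigns a set $P(F)\subseteq\Min(F)$ to each $F\subseteq Y$ such that $P(\{0\})=\{0\}$ and
\begin{itemize}
\item[\rm (N1)] $P(F+a)=P(F)+a$ for all $a\in Y$,
\item[\rm (N2)] $P(F)\cap G\subseteq P(G)$ for all $G\subseteq F$.
\end{itemize}
$P$ is said to be
\begin{itemize}
\item[\rm (a)] directed iff $P(F)\cap P(G)\subseteq P(F\cup G)$ for all $F,G\subseteq Y$,
\item[\rm (b)] $\Gamma$--invariant, for a subgroup $\Gamma$ of $\Aut(D)$, iff $P(TF)=TP(F)$ for all $T\in\Gamma$ and $F\subseteq Y$,
\item[\rm (c)] dense on a class of sets iff $\Min(F)\subseteq\cl P(F)$ for each $F$ in this class.
\end{itemize}
$P$ has the existence property iff $P(F)\ne\emptyset$ for each nonempty compact set $F$.
\end{definition}

We write $P\subseteq Q$ iff $P(F)\subseteq Q(F)$ for all $F\subseteq Y$. If this is only asserted for compact $F$, we add the words ``on compact sets''.

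\begin{lemma}
The notions are exactly the maps $P_Z$. A notion is directed if and only if $Z$ can be chosen such that the intersection of any two members contains a member.
\end{lemma}

\begin{proof}
Each $P_Z$ is a notion, and it is directed under the stated condition. Given a notion $P$, let $Z$ consist of all sets $H\subseteq Y\setminus\{0\}$ with $0\in P(Y\setminus(-H))$. These sets contain $D\setminus\{0\}$, and $Y\setminus\{0\}\in Z$. If $y\in P(F)$, then $H:=Y\setminus(y-F)$ belongs to $Z$ and $y\in\Min(F,H)$. If $y\in\Min(F,H)$ with $H\in Z$, then $F-y\subseteq Y\setminus(-H)$, and $y\in P(F)$ by (N1) and (N2). Hence $P=P_Z$. If $P$ is directed, then $Z$ is closed under finite intersections.
\end{proof}

\begin{remark}
In choice theory, {\rm (N2)} is Chernoff's condition \cite{Che54}, and directedness is Sen's condition $\gamma$ \cite{Sen71} for two sets. We do not assume that $P$ comes from a binary relation. An axiomatic comparison of competing definitions has recently been carried out for proportionality in voting by Dong and Peters \cite{DP26}.
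\end{remark}

\begin{definition}
For $y\in F$, we write
\begin{itemize}
\item[\rm (a)] $y\in\BM(F)$ iff $y$ minimizes some $w\in D^\#$ on $F$,
\item[\rm (b)] $y\in\He(F)$ iff some continuous sublinear strictly $D$--monotone functional $\varphi:Y\to\R$ is nonnegative on $F-y$,
\item[\rm (c)] $y\in\NI(F)$ iff $y$ minimizes some continuous convex strictly $D$--monotone functional $\varphi:Y\to\R$ on $F$,
\item[\rm (d)] $y\in\Sm(F)$ iff {\rm (c)} holds with a functional of class $C^2$.
\end{itemize}
\end{definition}

These four maps are $\Aut(D)$--invariant notions. $\He$ and $\NI$ are directed, as one sees by taking the maximum of two functionals with a common value at the point considered. $\BM$ is the notion of Bitran and Magnanti, and $\He$ is Henig's notion \cite[Corollary 4]{Wei17}. If $\inte D\neq\emptyset$, then $\NI$ is the notion of Nehse and Iwanow (\cite[Corollary 3.2]{GW90}, \cite[Corollary 1]{Wei17}). For $D=\R^\ell_+$, $\He$ coincides with Geoffrion's notion $\GMin$ (\cite{Ben79}, \cite{Hen82}, \cite[Proposition 3]{Wei17}).

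The following description is standard. For the Pareto order, compare \cite[Corollary 6]{Wei17}.

\begin{lemma}\label{l-He}
Assume $\dim Y<\infty$ and $y\in F$. Then $y\in\He(F)$ if and only if there are $w^1,\dots,w^n\in D^\#$ with $\max_k\ip{w^k}z\ge|z|$ for all $z\in F-y$. This holds whenever $F-y$ lies in a closed cone $C$ with $C\cap(-D)=\{0\}$.
\end{lemma}

\begin{proof}
For such a cone $C$, the functionals $w^k$ exist by \eqref{e-sep} and the compactness of $C\cap S$. Their maximum is sublinear and strictly $D$--monotone. Conversely, if $\varphi$ is as in the definition of $\He$, then $C:=\{\varphi\ge0\}$ is such a cone.
\end{proof}

\section{Least Notions with the Density Property}\label{s-dense}

In this section and the next one, we assume $Y=\R^\ell$, $\ell\ge2$, and $\inte D\ne\emptyset$. Then $D^\#=\inte D^*$, and $D^*$ is pointed. The gradients of a differentiable convex strictly $D$--monotone functional $\varphi$ belong to $D^\#$, because $\ip{\nabla\varphi(y)}d\ge\varphi(y)-\varphi(y-d)$.

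The functional $\delta(y):=\dist(y,-D)$ is sublinear and $1$--Lipschitz, and $\delta(y+d)\ge\delta(y)$ for $d\in D$. Let $\gamma$ be the standard Gaussian density, and put
\[
\rho(y):=\int_{\R^\ell}\delta(y+x)\gamma(x)\,dx .
\]

\begin{lemma}\label{l-rho}
$\rho$ is convex, $1$--Lipschitz, strictly $D$--monotone and of class $C^\infty$. Its Hessian is everywhere positive definite, and $\rho\ge\delta$.
\end{lemma}

\begin{proof}
Convexity, the Lipschitz bound and smoothness are clear, and $\rho\ge\delta$ is Jensen's inequality. For $d\in D\setminus\{0\}$, the inequality $\delta(x+d)\ge\delta(x)$ is strict near $x=0$. Since $\gamma>0$, $\rho$ is strictly $D$--monotone. For $v\ne0$, the distribution $\partial_v^2\delta$ is a nonnegative measure. It is not zero, since $\delta(v)+\delta(-v)>0=2\delta(0)$. Thus $\partial_v^2\rho=(\partial_v^2\delta)*\gamma>0$.
\end{proof}

\begin{lemma}\label{l-gap}
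Assume that $G$ is closed, $G+D=G$ and $0\in\Min(G)$. For each $r>0$, there is some $\eta>0$ with $\delta(z)\ge\eta$ for all $z\in G$ with $|z|\ge r$.
\end{lemma}

\begin{proof}
By compactness, $\delta\ge\eta$ on $G\cap rS$ for some $\eta\in(0,r)$. Suppose $z\in G$, $|z|\ge r$ and $\delta(z)<\eta$. Then $|z+d|<\eta$ for some $d\in D$. The segment from $z$ to $z+d$ lies in $G$ and contains a point $z+td\in rS$. We get $\delta(z+td)\le\delta(z+d)<\eta$, a contradiction.
\end{proof}

\begin{proposition}\label{p-dense}
Assume that $F$ is $D$--closed, $y^0\in\Min(F)$ and $r>0$. For all sufficiently small $\eps>0$, the functional $\rho((\,\cdot\,-y^0)/\eps)$ attains its minimum on $F+D$, and all minimizers lie in $F\cap(y^0+rB)$.\\
Hence $\Sm$ and $\NI$ are dense on $D$--closed sets, and $\BM$ and $\He$ are dense on $D$--closed $D$--convex sets.
\end{proposition}

\begin{proof}
Let $y^0=0$ and $G:=F+D$, and take $\eta$ from Lemma \ref{l-gap}. If $\eps$ is small, then $\rho(z/\eps)\ge\eta/\eps>\rho(0)$ for all $z\in G$ with $|z|\ge r$. Thus minimizers on $G$ exist and lie in $rB$. They belong to $\Min(G)\subseteq F$, and hence to $\Sm(F)\subseteq\NI(F)$. If $G$ is convex, then a minimizer $y$ also minimizes $\nabla\rho(y/\eps)\in D^\#$ on $G$, and so $y\in\BM(F)\subseteq\He(F)$.
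\end{proof}

\begin{remark}
The statement on $\BM$ is the theorem of Arrow, Barankin and Blackwell in the form given in \cite{Har78} and \cite{BM79}. Touching a set by a smooth surface is a familiar device as well; see \cite{Gea79} for $p$--norms, \cite{BP87} for smooth variational principles, and \cite{LA05} for proper efficiency defined by proximal normals. Our concern is the optimality of Proposition \ref{p-dense}.
\end{remark}

\begin{theorem}\label{t-three}
Let $P$ be a notion.
\begin{itemize}
\item[\rm (a)] $P$ is dense on $D$--closed $D$--convex sets if and only if $\BM\subseteq P$.
\item[\rm (b)] If $P$ is directed, then it is dense on $D$--closed $D$--convex sets if and only if $\He\subseteq P$.
\item[\rm (c)] If $P$ is directed, then it is dense on $D$--closed sets if and only if $\NI\subseteq P$.
\end{itemize}
\end{theorem}

\begin{proof}
The inclusions are sufficient by Proposition \ref{p-dense}. We prove that they are necessary.

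(a) For $w\in D^\#$, consider $F_w:=\{z\mid\ip wz\ge0\}$. Its efficient point set is the hyperplane $w^\perp$. By density, $P(F_w)$ contains some $y\in w^\perp$. Since $F_w-y=F_w$, we get $0\in P(F_w)$. Now $\BM\subseteq P$ follows from (N1) and (N2).

(b) By (a) and directedness, $0\in P(F_{w^1}\cup\dots\cup F_{w^n})$ for all $w^1,\dots,w^n\in D^\#$. Apply Lemma \ref{l-He}.

(c) It suffices to prove $0\in P(G)$ for $G:=\{\varphi\ge0\}$, where $\varphi:Y\to\R$ is convex and strictly $D$--monotone with $\varphi(0)=0$. By convexity, $G\cap B$ lies in the cone generated by $G\cap S$. This cone is closed and meets $-D$ only in $0$. Hence $0\in P(G\cap B)$ by Lemma \ref{l-He} and (b).

Put $G_1:=\{z\in G\mid |z|\ge1\}$ and $G':=G_1\cup\{0\}$. Then
\[
G'+D=G_1\cup D\cup\big((G\cap S)+D\big),
\]
since a segment from $z\in G_1$ to $z+d\in\inte B$ with $d\in D$ meets $G\cap S$. Thus $G'$ is $D$--closed. The point $0$ is efficient and isolated in $G'$, so density implies $0\in P(G')$. Since $G=(G\cap B)\cup G'$, we get $0\in P(G)$.
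\end{proof}

We now replace directedness by invariance. The next lemma compares two sublevel sets globally.

\begin{lemma}\label{l-abs}
Let $\varphi,\psi:Y\to\R\cup\{+\infty\}$ be convex and of class $C^2$ on open domains that contain $0$. Assume $\varphi(0)=\psi(0)=0$ and $\nabla\varphi(0)=\nabla\psi(0)$. Suppose that $\varphi$ is strictly $D$--monotone, that $\nabla^2\psi(0)$ is positive definite, and that $\delta$ is bounded on $\{\psi<0\}$. Then
\[
\eps\{\psi<0\}\subseteq\{\varphi<0\}\quad\text{for all sufficiently small }\eps>0.
\]
\end{lemma}

\begin{proof}
Lemma \ref{l-gap}, applied to $\{\varphi\ge0\}$, yields some $\eta>0$ such that
\begin{equation}\label{e-far}
|x|\ge1\text{ and }\delta(x)<\eta\quad\text{imply}\quad\varphi(x)<0.
\end{equation}
Choose $R>0$ with $\delta<R\eta$ on $\{\psi<0\}$. Let $\psi(z)<0$ and $\eps<1/R$.

First case: $|z|\ge R$. If $\eps|z|\ge1$, then \eqref{e-far} applies to $\eps z$. Otherwise it applies to $z/|z|$, and $\varphi(\eps z)\le\eps|z|\,\varphi(z/|z|)<0$ by convexity.

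Second case: $|z|\le R$. Put $w:=\nabla\psi(0)$. By Taylor's formula near $0$ and by convexity, there is some $c>0$ with $\psi(x)\ge\ip wx+c|x|^2$ on $RB$. Hence $\ip wz<-c|z|^2$. With a constant $c'$ independent of $z$, we get for small $\eps$
\[
\varphi(\eps z)\le\eps\ip wz+c'\eps^2|z|^2<(c'\eps^2-c\eps)|z|^2\le0.\qedhere
\]
\end{proof}

The cone $D$ is called homogeneous iff $\Aut(D)$ acts transitively on $\inte D$. Examples are $\R^\ell_+$, the Lorentz cone and the cone of positive semidefinite matrices. For any $D$, there is a bijection $x\mapsto x^*$ from $\inte D$ onto $D^\#$ with $(Tx)^*=(T^{\top})^{-1}x^*$ for all $T\in\Aut(D)$ \cite[Section I.3]{FK94}. Hence a subgroup $\Gamma$ of $\Aut(D)$ is transitive on $\inte D$ if and only if $\Gamma^{\top}:=\{T^{\top}\mid T\in\Gamma\}$ is transitive on $D^\#$.

\begin{theorem}\label{t-hom}
Let $\Gamma$ be a closed subgroup of $\Aut(D)$ that contains the dilations, and let $E:=\{y\mid\rho(y)\ge\rho(0)\}$.
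\begin{itemize}
\item[\rm (a)] Assume that $\Gamma$ is transitive on $\inte D$. For each $\Gamma$--invariant notion $P$,
\[
P\text{ is dense on $D$--closed sets}\iff P(E)\ne\emptyset\iff\Sm\subseteq P.
\]
\item[\rm (b)] Assume that $\Gamma$ is not transitive on $\inte D$. Then, for each $y\in E$, there is a $\Gamma$--invariant notion $P\subseteq\Sm$ that is dense on $D$--closed sets and satisfies $y\notin P(E)$.
\end{itemize}
In particular, the $\Aut(D)$--invariant notions that are dense on $D$--closed sets have a least element if and only if $D$ is homogeneous. In this case, it is $\Sm$.
\end{theorem}

\begin{proof}
$E$ is $D$--closed, and $\Min(E)=\{\rho=\rho(0)\}\ne\emptyset$. Thus $P(E)\ne\emptyset$ for each notion $P$ that is dense on $D$--closed sets, and the last assertion follows from (a) and (b).

(a) In view of Proposition \ref{p-dense}, it remains to deduce $\Sm\subseteq P$ from the existence of some $y\in P(E)$. Let $\varphi:Y\to\R$ be convex, strictly $D$--monotone and of class $C^2$ with $\varphi(0)=0$. Choose $T\in\Gamma$ with $T^{\top}\nabla\rho(y)=\nabla\varphi(0)$, and put $\psi(z):=\rho(y+Tz)-\rho(y)$. On $\{\psi<0\}$, we have
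\[
\delta(z)\le\|T^{-1}\|\,\delta(Tz)\le\|T^{-1}\|\,(\rho(y)+|y|).
\]
Lemma \ref{l-abs} gives $\{\varphi\ge0\}\subseteq\eps\{\psi\ge0\}=\eps T^{-1}(E-y)$ for some $\eps>0$. Hence $0\in P(\{\varphi\ge0\})$, which implies $\Sm\subseteq P$.

(b) \emph{Step 1: the orbits.} The Lie group $\Gamma^{\top}$ acts properly on $D^\#$. Indeed, assume that $w^n$ and $T_n^{\top}w^n$ converge in $D^\#$. The map $T_n^{\top}$ takes the order interval $D^*\cap(w^n-D^*)$ onto $D^*\cap(T_n^{\top}w^n-D^*)$. These intervals are uniformly bounded and contain balls of a fixed radius. Thus $(T_n)$ and $(T_n^{-1})$ are bounded, and a subsequence converges in $\Gamma$. Consequently, each orbit $N$ is a closed embedded smooth submanifold of $D^\#$ \cite[Chapter 21]{Lee13}. Since $D^\#$ is connected and $N\ne D^\#$, we have $\dim N<\ell$. Moreover, $tN=N$ for all $t>0$.

\emph{Step 2: the notions.} For $w\ne0$ and $c>0$, put
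\[
K(w,c):=\{z\in cB\mid\ip wz\ge-c|z|^2\}.
\]
For an orbit $N$, let $P_N(F)$ consist of those $y\in\Sm(F)$ for which $F+D-y$ contains no set $K(w,c)$ with $w\in N$ and $c>0$. This is a notion; note that $D$ contains no such set because $D$ is pointed and $\ell\ge2$. It is $\Gamma$--invariant, since $TK(w,c)$ contains $K((T^{\top})^{-1}w,c')$ for some $c'>0$. If $y\in\Min(E)$, then $E-y\supseteq K(\nabla\rho(y),c)$ for some $c>0$ by Lemma \ref{l-rho}. Thus $y\notin P_N(E)$ for the orbit $N$ of $\nabla\rho(y)$.

It remains to prove that each $P_N$ is dense on $D$--closed sets. We will use the following consequence of the first-order condition for a minimum:
\begin{itemize}
\item[$(*)$] If $y$ minimizes a differentiable functional $\varphi$ on $F+D$, $\nabla\varphi(y)\ne0$, and $K(w,c)\subseteq F+D-y$, then $w$ is a positive multiple of $\nabla\varphi(y)$.
\end{itemize}

\emph{Step 3: quadratic growth.} Let $G:=F+D$ be closed. It suffices to approximate each minimizer from Proposition \ref{p-dense} that does not belong to $P_N(F)$ by points of $P_N(F)$. After a translation and a dilation, we may assume that this point is $0$ and that it minimizes $\rho(p+\cdot\,)$ on $G$ for some $p\in Y$. By $(*)$, $w:=\nabla\rho(p)$ belongs to $N$, and $K(w,c)\subseteq G$ for some $c>0$.

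Put $\varphi(z):=\rho(p+sz)-\rho(p)$, where $s\ge2$. For $z\in G$, the convex function $g(\tau):=\rho(p+\tau z)-\rho(p)$ satisfies $g(0)=0\le g(1)$. By Lemma \ref{l-rho}, there is some $\kappa>0$, independent of $s$, with
\[
\varphi(z)=g(s)\ge g(2)\ge g(2)-2g(1)+g(0)\ge\kappa|z|^2\qquad\text{for all } z\in G\cap B.
\]
For $z\in G\setminus B$, Lemma \ref{l-gap} gives $\varphi(z)\ge s\eta-|p|-\rho(p)$ with a fixed $\eta>0$. Choose $s$ so large that
\begin{equation}\label{e-growth}
\varphi(z)\ge\kappa\min\{1,|z|^2\}\qquad\text{for all } z\in G.
\end{equation}

\emph{Step 4: a shift across the orbit.} We have $w^0:=\nabla\varphi(0)=sw\in N$. Let $v$ be a unit vector orthogonal to the tangent space of $N$ at $w^0$. Since $N$ contains the open ray through $w^0$, we get $\ip{w^0}v=0$. Hence
\begin{equation}\label{e-flat}
\ip{w'}v=O(|w'-w^0|^2)\qquad\text{for }w'\in N,\ w'\to w^0.
\end{equation}
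Consider $m(t):=\inf_{z\in G}\varphi(z-tv)$. The functions $\varphi$ and $m$ are $s$--Lipschitz, $m(0)=0$, and $m(t)\le\varphi(-tv)=O(t^2)$. By \eqref{e-growth}, for small $t>0$ the infimum is attained at some $z^t\in G\cap B$. This point belongs to $\Min(G)\subseteq F$, and hence to $\Sm(F)$. Convexity yields, with a constant $c'$,
\[
\varphi(-tv)\ge m(t)\ge\varphi(z^t)-t\ip{\nabla\varphi(z^t)}v\ge\kappa|z^t|^2-c't|z^t|.
\]
Therefore $z^t=O(t)$ and $w^t:=\nabla\varphi(z^t-tv)=w^0+O(t)$.

The function $\tau\mapsto\varphi(z^t-\tau v)$ majorizes $m$ and agrees with it at $t$. Thus $m'(t)=-\ip{w^t}v$ wherever $m$ is differentiable. Suppose that $w^t\in N$ for all small $t>0$. Then \eqref{e-flat} implies $m'(t)=O(t^2)$ almost everywhere, and so $m(t)=O(t^3)$. On the other hand, $tv-ct^2w/|w|^2\in K(w,c)\subseteq G$ for small $t$, whence
\[
m(t)\le\varphi(-ct^2w/|w|^2)=-cs\,t^2+O(t^4).
\]
This is a contradiction. Hence $w^t\notin N$ for arbitrarily small $t>0$. For these $t$, $(*)$ gives $z^t\in P_N(F)$, and $z^t\to0$.
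\end{proof}

For $D=\R^\ell_+$, we call a notion \emph{scale invariant} iff it is invariant under the diagonal matrices with positive diagonal entries. This means that it does not depend on the units in which the criteria are measured. Inequalities between vectors are understood componentwise.

\begin{corollary}\label{c-nash}
Assume $D=\R^\ell_+$.
\begin{itemize}
\item[\rm (a)] $y\in\Sm(F)$ if and only if, for some $a>y$, the point $y$ maximizes $\prod_i(a_i-z_i)$ on $\{z\in F\mid z<a\}$.
\item[\rm (b)] A scale invariant notion $P$ is dense on $D$--closed sets if and only if $P(E_0)\ne\emptyset$, where $E_0:=\R^\ell\setminus\{z<0\mid\prod_i|z_i|>1\}$.
\end{itemize}
\end{corollary}

\begin{proof}
For $a>0$, put $\psi_a(z):=-\sum_i\log(1-z_i/a_i)$ if $z<a$, and $\psi_a(z):=+\infty$ otherwise. This functional can take either role in Lemma \ref{l-abs}, and $\nabla\psi_a(0)=(1/a_i)_i$.

(a) Let $y=0$. If $0$ minimizes $\varphi$ as in the definition of $\Sm$, with $\varphi(0)=0$, choose $a$ with $\nabla\psi_a(0)=\nabla\varphi(0)$. By Lemma \ref{l-abs}, $\psi_{\eps a}\ge0$ on $F$ for some $\eps>0$. Conversely, assume $\psi_a\ge0$ on $F$. Choose a positive diagonal matrix $T$ with $T\nabla\rho(0)=\nabla\psi_a(0)$. Lemma \ref{l-abs}, with $\varphi=\psi_a$ and $\psi=\rho\circ T-\rho(0)$, shows that $0$ minimizes $z\mapsto\rho(Tz/\eps)$ on $F$ for some $\eps>0$.

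(b) $E_0$ is $D$--closed with $\Min(E_0)=\{y<0\mid\prod_i|y_i|=1\}$, so the condition is necessary. If $y\in P(E_0)$, then $E_0-y=\{\psi_{-y}\ge0\}$. Scale invariance gives $0\in P(\{\psi_a\ge0\})$ for all $a>0$. Hence $\Sm\subseteq P$ by (a).
\end{proof}

\begin{remark}
Nash \cite{Nas50} derived his product from scale invariance, a condition like {\rm (N2)} and further axioms, by testing a solution on a special set. We have borrowed this device. His theorem and its nonconvex version \cite{Zho97} concern single-valued solutions with a given disagreement point. Here no such point is given, and the product results from the density requirement.
\end{remark}

\begin{example}
Let $D=\R^2_+$. Then $E_0$ is the example of Iwanow and Nehse \cite[Example 1]{Wei17}, which therefore decides the density problem for every scale invariant notion. We have $\Sm(E_0)=\Min(E_0)$ and $\GMin(E_0)=\emptyset$.\\
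For $F=\{(t,-t-|t|^{3/2})\mid|t|\le1/4\}$, Taylor's formula gives $0\in\GMin(F)\setminus\Sm(F)$.\\
The closed set $F=\{0\}\cup\{(-n,1/n)\mid n=1,2,\dots\}$ has the isolated efficient point $0$, and $0\notin\NI(F)$ by Lemma \ref{l-gap}. Thus $D$--closedness cannot be replaced by closedness in Proposition \ref{p-dense}.
\end{example}

\section{The Existence Property and Proper Efficiency according to Geoffrion}\label{s-ex}

The existence property gives no control over the location of the selected point. We therefore need test sets in which every possible choice provides information. They will be built from very flat convex functions.

Let $\mu:[0,\infty)\to[0,1]$ be nondecreasing with $\mu(s)>0$ for $s>0$, and put
\begin{equation}\label{e-M}
M(s):=\int_0^s(s-t)^2\mu(t)\,dt .
\end{equation}
Then $M$ is convex and of class $C^2$, $M(0)=0$, $M'(s)>0$ for $s>0$, and
\begin{equation}\label{e-Mprop}
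M(s)\le\mu(s)\quad\text{and}\quad M(\lambda s)\le\lambda^3M(s)\qquad\text{for all }s,\lambda\in[0,1].
\end{equation}

Our first result holds for every cone $D$ with nonempty interior. It shows that a weighted sum is hidden in each directed dilation invariant notion with the existence property.

\begin{theorem}\label{t-hidden}
Let $P$ be a directed notion that is invariant under dilations, and assume $P(K)\ne\emptyset$ for each nonempty compact convex set $K$. Then there is some $w\in D^*\setminus\{0\}$ such that $y\in P(F)$ whenever $F$ is compact and $y$ is the unique minimizer of $w$ on $F$.
\end{theorem}

\begin{proof}
For a nonempty compact convex set $K$, let $W(K)$ consist of those elements of $D^*\setminus\{0\}$ which attain their minimum on $K$ at a point of $P(K)$. Separating $K$ from $y-\inte D$ for some $y\in P(K)$, we get $W(K)\ne\emptyset$. Clearly $W(tK)=W(K)$ for $t>0$. If $x+x'\in P(K+K')$ with $x\in K$ and $x'\in K'$, then $x\in P(K)$ by (N1) and (N2). Hence $W(K+K')\subseteq W(K)\cap W(K')$.

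Let $C(K)$ be the closed convex cone generated by $W(K)$, and $C:=\bigcap_KC(K)$. By the Lindel\"of property, $C=\bigcap_{n\ge1}C(K_n)$ for some sequence $(K_n)$. For sufficiently small $t_n>0$, the set $K_0:=\sum_{n\ge1}t_nK_n$ is compact and convex, and then $C(K_0)=C$. Thus $C$ is a pointed cone different from $\{0\}$. Let $X$ be its linear span, and choose $w$ in its relative interior. Then $w\ne0$.

It suffices to prove $0\in P(A)$ for each compact set $A\subseteq B$ with $0\in A$ and $\ip wz>0$ on $A\setminus\{0\}$. Write $z=u+v$ with $u\in X$ and $v\in X^\perp$. On $A$, $u=0$ implies $v=0$. Therefore
\[
\mu(s):=\inf\big(\{1\}\cup\{|u|\mid u+v\in A,\ |v|\ge s\}\big)
\]
is positive for $s>0$, and the function \eqref{e-M} satisfies $M(|v|)\le|u|$ on $A$. Put
\[
K:=\{u+v\mid|u|^2+M(|v|)\le1\}.
\]
We have $W(K+K_0)\subseteq W(K)\cap X$ and $C(K+K_0)=C$. For each $u\in X\setminus\{0\}$ with $\ip wu\ge0$, the vector $w+\tau u$ lies in $C$ for small $\tau>0$ and is positive at $u$. So some element of $W(K+K_0)$ is positive at $u$. By compactness, there are unit vectors $w^1,\dots,w^n\in W(K)\cap X$ and $c\in(0,1)$ such that $A$ is the union of the sets
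\[
A_k:=\{u+v\in A\mid\ip{w^k}u\ge c|u|\}.
\]
The only minimizer of $w^k$ on $K$ is $-w^k$. Hence $-w^k\in P(K)$. For $u+v\in A_k$, we get from \eqref{e-Mprop}
\[
|cu-w^k|^2+M(c|v|)\le1-2c^2|u|+c^2|u|+c^3|u|\le1.
\]
Thus $cA_k-w^k\subseteq K$, and $0\in P(A_k)$ for each $k$. Directedness gives $0\in P(A)$.
\end{proof}

For the rest of this section, let $D=\R^\ell_+$. For $I\subseteq\{1,\dots,\ell\}$, we denote by $\R^I$ the subspace of vectors with support in $I$, and by $z_I$ the projection of $z$ onto it. An ordered partition $\pi=(I_1,\dots,I_m)$ consists of disjoint nonempty sets with union $\{1,\dots,\ell\}$. We put $J_j:=I_j\cup\dots\cup I_m$ and $J_{m+1}:=\emptyset$. For $A\subseteq\R^\ell$, let
\[
A[j]:=\{z_{I_j}\mid z\in A\cap\R^{J_j}\}\subseteq\R^{I_j}.
\]
For $A=F-y$, these are the feasible changes in the $j$-th group of criteria when all earlier groups are kept fixed.

\begin{definition}
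For an ordered partition $\pi$ and $y\in F$, we write
\begin{itemize}
\item[\rm (a)] $y\in\Lex_\pi(F)$ iff there is some $w>0$ with $\ip wx\ge|x|^2$ for all $j$ and all $x\in(F-y)[j]$,
\item[\rm (b)] $y\in\GMin_\pi(F)$ iff, for each $j$, $0\in\He((F-y)[j])$ in the space $\R^{I_j}$ with the Pareto order.
\end{itemize}
\end{definition}

If $\pi$ has one block, then $\GMin_\pi=\GMin$, and $\Lex_\pi$ selects the points at which a weighted sum has a minimum with quadratic growth. If all blocks are singletons, both maps select a lexicographic minimum from each nonempty compact set.

\begin{lemma}\label{l-lex}
$\Lex_\pi$ and $\GMin_\pi$ are scale invariant notions with the existence property, $\Lex_\pi\subseteq\GMin_\pi$, and $\GMin_\pi$ is directed. If $\pi\ne\pi'$, then $\Lex_\pi(F)\not\subseteq\GMin_{\pi'}(F)$ for some compact set $F$.
\end{lemma}

\begin{proof}
The inclusion, directedness, (N1) and (N2) are immediate. If $y\in\GMin_\pi(F)$ and $z\in F-y$ with $z\le0$, then $z_{I_1},\dots,z_{I_m}$ vanish one after the other. So $y$ is efficient. Scale invariance is clear for $\GMin_\pi$. For $\Lex_\pi$ and a positive diagonal matrix $T$, replace $w$ by $\|T\|^2T^{-1}w$.

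Let $F\ne\emptyset$ be compact, and choose $a$ with $a>z$ for all $z\in F$. For $j=1,\dots,m$, choose $y_{I_j}$ as the $I_j$--component of a maximizer of $|z_{I_j}-a_{I_j}|$ among those $z\in F$ which have the components $y_{I_1},\dots,y_{I_{j-1}}$. Then $y\in\Lex_\pi(F)$ with $w=2(a-y)$.

If $\pi\ne\pi'$, then they rank some pair of indices $i,k$ differently. Let $e^i,e^k$ be the corresponding unit vectors. If $\pi'$ separates the indices, say with $k$ before $i$, take $F:=\{0,e^i-e^k\}$. Otherwise $\pi$ separates them, say with $i$ before $k$, and we take $F:=\{t^2e^i-te^k\mid0\le t\le1\}$. In both cases, $0\in\Lex_\pi(F)\setminus\GMin_{\pi'}(F)$.
\end{proof}

\begin{lemma}\label{l-dec}
Let $\pi$ be an ordered partition, and let $A\subseteq B$ be compact with $0\in A$. There is a function $\mu$ as in \eqref{e-M} such that each $z\in A$ can be written as $z=u^1+\dots+u^m$ with
\[
u^j\in B\cap\R^{J_j},\qquad u^j_{I_j}\in A[j],\qquad\mu(|u^j|)\le|u^j_{I_j}|^2 .
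\]
\end{lemma}

\begin{proof}
Put $A^j:=A\cap\R^{J_j}$, so that $A^1=A$ and $A^{m+1}=\{0\}$, and define
\[
\mu(s):=\inf\big(\{1\}\cup\{|x_{I_j}|^2\mid1\le j\le m,\ x\in A^j,\ \dist(x,A^{j+1})\ge s\}\big).
\]
If $x\in A^j$ and $x_{I_j}=0$, then $x\in A^{j+1}$. Hence $\mu(s)>0$ for $s>0$ by compactness. Let $z^1:=z$, let $z^{j+1}$ be a point of $A^{j+1}$ nearest to $z^j$, and put $u^j:=z^j-z^{j+1}$. Then $u^j_{I_j}=z^j_{I_j}$ and $|u^j|=\dist(z^j,A^{j+1})\le|z^j|\le1$, which proves the assertion.
\end{proof}

\begin{theorem}\label{t-class}
Assume $D=\R^\ell_+$. For a scale invariant notion $P$, the statements {\rm (a)--(c)} are equivalent.
\begin{itemize}
\item[\rm (a)] $P(F)\ne\emptyset$ for each nonempty compact convex set $F$.
\item[\rm (b)] $P$ has the existence property.
\item[\rm (c)] There is an ordered partition $\pi$ with $\Lex_\pi\subseteq P$ on compact sets.
\end{itemize}
If $P$ is directed, they are also equivalent to:
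\begin{itemize}
\item[\rm (d)] There is an ordered partition $\pi$ with $\GMin_\pi\subseteq P$ on compact sets.
\end{itemize}
No ordered partition can be omitted in {\rm (c)} or in {\rm (d)}.
\end{theorem}

\begin{proof}
Lemma \ref{l-lex} gives (d)$\Rightarrow$(c)$\Rightarrow$(b)$\Rightarrow$(a) and the last assertion.

(a)$\Rightarrow$(c): Suppose that (c) fails. Then, for each $\pi$, there is a compact set $A_\pi$ with $0\in\Lex_\pi(A_\pi)$ and $0\notin P(A_\pi)$. Let $w$ be as in the definition of $\Lex_\pi$. We replace $A_\pi$ by its image under $\tau\diag(w)$ with a small $\tau>0$. Then $A_\pi\subseteq B$ and
\begin{equation}\label{e-norm}
\sum_{i\in I_j}x_i\ge|x|^2\qquad\text{for all $j$ and all }x\in A_\pi[j].
\end{equation}
Let $\mu$ be the minimum of the finitely many functions that Lemma \ref{l-dec} provides for the pairs $(\pi,A_\pi)$, and define $M$ by \eqref{e-M}. Consider the compact convex set
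\[
F:=\sum_{\emptyset\ne J\subseteq\{1,\dots,\ell\}}B_J,\qquad\text{where}\quad B_J:=\Big\{x\in\R^J\ \Big|\ \sum_{i\in J}M(|x_i|)\le1\Big\}.
\]
By (a), there is some $y\in P(F)$. Write $y=\sum_Jx^J$ with $x^J\in B_J$. Since $y$ is efficient in $F$, each $x^J$ is efficient in $B_J$. Hence $x^J\le0$ and $x^J\ne0$.

This decomposition determines an ordered partition $\pi=(I_1,\dots,I_m)$. Start with $J_1:=\{1,\dots,\ell\}$. As long as $J_j\ne\emptyset$, let $I_j$ be the support of $x^{J_j}$, and put $J_{j+1}:=J_j\setminus I_j$. Define
\[
a_i:=-x^{J_j}_i>0\ \text{ for }i\in I_j,\qquad t_i:=1/M'(a_i),\qquad t:=\max_it_i,\qquad T:=\diag(t_i).
\]
We claim that $y+\eps TA_\pi\subseteq F$ for small $\eps>0$.

Take $z\in A_\pi$, and decompose it according to Lemma \ref{l-dec}. Fix $j$, and write $u:=u^j$ and $I:=I_j$. Assume $\eps t\le1$ and $\eps t\le\frac12\min_ia_i$. Taylor's formula and \eqref{e-norm} yield
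\[
\sum_{i\in I}M(a_i-\eps t_iu_i)\le\sum_{i\in I}M(a_i)-\eps\sum_{i\in I}u_i+c\eps^2|u_I|^2\le1-(\eps-c\eps^2)|u_I|^2,
\]
where $c$ does not depend on $z$, $j$ or $\eps$. By \eqref{e-Mprop} and Lemma \ref{l-dec},
\[
\sum_{i\in J_{j+1}}M(\eps t_i|u_i|)\le\ell(\eps t)^3M(|u|)\le\ell(\eps t)^3|u_I|^2 .
\]
Choose $\eps$ such that, in addition, $c\eps^2+\ell(\eps t)^3\le\eps$. Adding the two estimates, we get $x^{J_j}+\eps Tu^j\in B_{J_j}$ for each $j$. Since $J_1,\dots,J_m$ are distinct, $y+\eps Tz\in F$. This proves the claim.

Now (N2) gives $y\in P(y+\eps TA_\pi)$. By (N1) and scale invariance, $0\in P(A_\pi)$, a contradiction.

(c)$\Rightarrow$(d) for directed $P$: Let $A$ be compact with $0\in\GMin_\pi(A)$. We may assume $A\subseteq B$. Take $\mu$ from Lemma \ref{l-dec} and $M$ from \eqref{e-M}. By Lemma \ref{l-He}, there are finite sets $W_j$ of vectors in $\R^{I_j}$, positive on $I_j$, with $\max_{w\in W_j}\ip wx\ge|x|$ on $A[j]$. For $w\in W_j$, put
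\[
U_j(w):=\{u\in B\cap\R^{J_j}\mid M(|u|)\le|u_{I_j}|^2,\ \ip wu\ge|u_{I_j}|\}.
\]
By Lemma \ref{l-dec}, $A$ is covered by the finitely many compact sets
\[
U=U_1(w^1)+\dots+U_m(w^m),\qquad w^j\in W_j.
\]
An element $u$ of $U_j(w^j)$ with $u_{I_j}=0$ is zero. Thus, if $z=u^1+\dots+u^m\in U$ lies in $\R^{J_j}$, then $u^1=\dots=u^{j-1}=0$ and $z_{I_j}=u^j_{I_j}$. Hence $\ip{w^j}x\ge|x|\ge|x|^2$ on $U[j]$. This shows $0\in\Lex_\pi(U)\subseteq P(U)$, with the weight $w^1+\dots+w^m$. Directedness and (N2) imply $0\in P(A)$.
\end{proof}

\begin{remark}
For complete and transitive preference relations, it is classical that invariance conditions lead to weighted sums or to lexicographic priorities \cite{dAG77}, \cite{Gev79}. Theorems \ref{t-hidden} and \ref{t-class} require neither a relation nor any continuity of $P$. Che, Kim, Kojima and Ryan \cite{CKKR24} describe the efficient points of a given closed convex set by successive weighted sums. There the weights depend on the set and on the point, whereas the partition in Theorem \ref{t-class} depends only on $P$.
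\end{remark}

We call a notion $P$ \emph{robust} iff, for each compact set $F$ and each $y\in P(F)$, we have $Ty\in\Min(TF)$ for all matrices $T$ in some neighborhood of the identity. Geoffrion's notion is robust. Indeed, if $y\in\GMin(F)$, then Lemma \ref{l-He} yields some $c>0$ with
\begin{equation}\label{e-geo}
\max_iz_i\ge c|z|\qquad\text{for all } z\in F-y.
\end{equation}
It also satisfies all other hypotheses of the following theorem.

\begin{theorem}\label{t-geo}
Assume $D=\R^\ell_+$. Let $P$ be a directed scale invariant notion with the existence property.
\begin{itemize}
\item[\rm (a)] If $P$ is invariant under permutations of the coordinates, then $\GMin\subseteq P$ on compact sets. In particular, $P$ is dense on compact sets.
\item[\rm (b)] If $P$ is robust, then $P=\GMin$ on compact sets.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\pi$ from Theorem \ref{t-class}(d).

(a) Let $i\in I_1$ and $c>0$, and let $A$ be compact with $0\in A$ and $z_i\ge c|z|$ on $A$. Then $A\cap\R^{J_2}=\{0\}$, and Lemma \ref{l-He} gives $0\in\GMin_\pi(A)\subseteq P(A)$. By permutation invariance, the conclusion $0\in P(A)$ holds for every index $i$. If $F$ is compact and $y\in\GMin(F)$, then $F-y$ is a union of $\ell$ such sets by \eqref{e-geo}. Hence $y\in P(F)$. Density follows from Henig's density theorem for $\GMin$ (\cite{Hen82}, \cite[Theorem 2]{Wei17}).

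(b) Let $F$ be compact and $y\in P(F)$. Choose an invertible matrix $T$ with positive entries so close to the identity that $Ty\in\Min(TF)$. The functional $z\mapsto\max_i(Tz)_i$ is sublinear, strictly $D$--monotone and nonnegative on $F-y$. Thus $\GMin_\pi\subseteq P\subseteq\GMin$ on compact sets. By Lemma \ref{l-lex}, $\pi$ has only one block, and equality follows.
\end{proof}

\begin{example}
No hypothesis of Theorem \ref{t-geo}{\rm (a)} can be dropped. Each of the following notions violates the conclusion and exactly one hypothesis. $\BM$ is not directed. Minimization of $\sum_iz_i$ is not scale invariant. $\GMin_\pi$ is not permutation invariant if $\pi$ has several blocks. The notion that equals $\Min$ on finite sets and is empty on infinite sets lacks the existence property.\\
The conclusion does not extend to unbounded sets, since $\GMin$ may be replaced by the empty set on all of them without violating a hypothesis.
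\end{example}

\section{Infinite-Dimensional Spaces}\label{s-inf}

We return to the assumptions of the introduction. In particular, $\inte D$ may be empty. Call a set $C\subseteq D^*\setminus\{0\}$ \emph{admissible} iff it is convex, $tC=C$ for all $t>0$, and for each $z\notin-D$ there is some $w\in C$ with $\ip wz>0$. By \eqref{e-sep}, $D^\#$ is admissible. Define
\[
Q_C(F):=\{y\in\Min(F)\mid\exists\, w^1,\dots,w^n\in C\ \ \forall z\in F:\ \max_k\ip{w^k}{z-y}\ge0\}.
\]

\begin{lemma}\label{l-Q}
For each admissible set $C$, $Q_C$ is a directed notion that is dense on compact sets. There is a nonempty compact convex set $K$ such that $Q_C(K)\cap Q_{C'}(K)=\emptyset$ for all disjoint admissible sets $C$ and $C'$.
\end{lemma}

\begin{proof}
$Q_C$ is clearly a directed notion. Let $F$ be compact, $0\in\Min(F)$ and $r>0$. By compactness, there are $w^1,\dots,w^n\in C$ such that $\varphi:=\max_kw^k$ is positive on $\{z\in F\mid|z|\ge r\}$. Among the minimizers of $\varphi$ on $F$, choose a point $y$ that minimizes a fixed element of $D^\#$. Then $|y|<r$, $y\in\Min(F)$, and $\varphi(z-y)\ge\varphi(z)-\varphi(y)\ge0$ on $F$. Thus $y\in Q_C(F)$.

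Since $Y$ is separable, there is a compact operator $T:\ell_2\to Y$ with dense range. Let $K$ be the image of the closed unit ball of $\ell_2$. It is convex and compact. Assume $y=Tx\in Q_C(K)$ with $|x|\le1$, and take $w^1,\dots,w^n$ as in the definition. The convex set $\{(\ip{w^k}{z-y})_k\mid z\in K\}$ does not meet $-\inte\R^n_+$. By separation, some convex combination $w\in C$ of the $w^k$ attains its minimum on $K$ at $y$. Since $T^*$ is injective, $x=-T^*w/|T^*w|$. If also $y\in Q_{C'}(K)$, the same formula holds with some $w'\in C'$. Then $w'$ is a positive multiple of $w$, and $C\cap C'\ne\emptyset$.
\end{proof}

\begin{theorem}\label{t-inf}
Let $Y$ be a separable Banach space and $D\ne\{0\}$ a closed convex pointed cone. Consider the directed notions that are dense on compact sets, compared by inclusion on compact sets.
\begin{itemize}
\item[\rm (a)] If $\dim Y<\infty$, then $\He$ is the least of them.
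\item[\rm (b)] If $\dim Y=\infty$, then two of them, both contained in $\He$, select disjoint subsets of some nonempty compact convex set. Hence there is no least one.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{l-He}, $\He=Q_{D^\#}$, which is dense on compact sets. Let $P$ be any notion of the kind considered, $w\in D^\#$, and $F_R:=\{z\in RB\mid\ip wz\ge0\}$. For $R>1$, we have $0\in\Min(F_R)$, so $P(F_R)$ contains some $y$ with $|y|<1$. Efficiency of $y$ implies $\ip wy=0$. Hence $F_{R-1}\subseteq F_R-y$ and $0\in P(F_{R-1})$. Directedness and Lemma \ref{l-He} give $\He\subseteq P$ on compact sets.

(b) The set $V:=\{w\in D^*\mid|w|\le1\}$ is convex, weak$^*$ compact and weak$^*$ metrizable, and it separates the points of $Y$. Its span has uncountable dimension. Otherwise, by Baire's theorem, some finite-dimensional subspace would contain a nonempty relatively weak$^*$ open subset of $V$. By convexity, it would contain $V$, which is impossible.

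Choose a sequence $(h_j)$ in $V\cap D^\#$ that is weak$^*$ dense in $V$ and repeats each of its terms infinitely often. Choose $u_j\in\frac1jV$ outside the span of $\{h_1,h_2,\dots\}\cup\{u_1,\dots,u_{j-1}\}$. Let $C$ and $C'$ consist of the nonempty finite linear combinations with positive coefficients of the $h_j$ and of the $h_j+u_j$, respectively. These subsets of $D^\#$ are disjoint by the choice of the $u_j$. They are admissible, since both sequences have every element of $V$ as a weak$^*$ cluster point. Hence $Q_C$ and $Q_{C'}$ are contained in $\He$, and Lemma \ref{l-Q} applies to them. A least notion would be empty on $K$, although $\Min(K)\ne\emptyset$.
\end{proof}

\begin{example}
Let $Y$ be $c_0$ or $\ell_p$, $1\le p<\infty$, with the natural cone. The set $D^\#$ and the set of nonzero finitely supported elements of $D^*$ are admissible and disjoint. The two notions from Lemma \ref{l-Q} are directed, have the existence property, and are invariant under permutations and under positive diagonal isomorphisms. Still, they have no point of $K$ in common. Thus, in contrast to Theorem \ref{t-geo}{\rm (a)}, these requirements do not determine a least notion in such spaces.
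\end{example}

\end{document}
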